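\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{{\sf T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\dd}{\dd t}}
\newcommand{\tom}{\tilde\omega}
\newcommand{\hyp}[1]{\textup{(H$_{#1}$)}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\title{Optimal auxiliary functions for maximal Lyapunov exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal Lyapunov exponent of an ODE, and more generally the maximal sum of its $k$ leading exponents, is the infimum of a convex problem over auxiliary functions. We study this problem for $\cC^3$ systems with a compact trapping region, assuming that each ergodic measure attaining the maximum is hyperbolic with exactly $k$ positive exponents. No uniformity is assumed, and the rest of the dynamics is arbitrary. We prove that the infimum is attained by a function of class $\cC^{1+\alpha}$ for some $\alpha>0$, that the worst-case growth of perturbations is purely exponential, and that the maximizing measures are exactly the invariant measures of a uniformly hyperbolic set. It follows that polynomial auxiliary functions of degree $d$ give bounds with error $O(d^{-1-\alpha})$, that for polynomial systems the Archimedean sum-of-squares hierarchy converges at an algebraic rate, and that the maximum depends on the ODE in a locally Lipschitz way. For $k=1$ the results apply to the Lorenz system with any $\sigma,\beta>0$ and $r>1$. They also apply to any compact regular energy surface of a smooth Hamiltonian with two degrees of freedom, provided its maximal exponent is positive.
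\end{abstract}

\section{Introduction}

Lyapunov exponents (LEs) measure how quickly small perturbations to a trajectory grow. In a chaotic system they vary from one trajectory to another, and the largest value that occurs governs the worst-case loss of predictability. This value can be approached from above by convex optimization and from below by computing periodic orbits. The present work asks whether the convex problem has a solution, how quickly the two approximations converge, and what the most unstable trajectories look like.

Let $\phi_t$ be the flow of an ODE on $\R^n$, and let $y(t)$ be a tangent vector carried along a trajectory:
\beq
\label{eq:ode}
\ddt x=f(x),\qquad \ddt y=Df(x)\,y .
\eeq
The maximal LE $\mu^*$ of a compact forward invariant set $\cB$ is the supremum of $\limsup_{t\to\infty}\frac1t\log|y(t)|$ over solutions that start in $\cB$. The pair $(x,z)$ with $z=y/|y|$ obeys an ODE whose right-hand side we call $F$, and $\log|y|$ changes at the rate $\Phi=z^\T Df(x)z$. Using the duality theorem of Tobasco, Goluskin and Doering~\cite{TGD}, Oeri and Goluskin~\cite{OG} showed that
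\beq
\label{eq:dual}
\mu^*=\inf_{V\in\cC^1}\ \max_{\cB\times\mathbb S^{n-1}}\big[\Phi+F\cdot\nabla V\big].
\eeq
They relaxed the right-hand side into a hierarchy of sum-of-squares (SOS) programs. For the Lorenz and H\'enon--Heiles systems, polynomials of modest degree gave bounds that agree to at least five digits with the LE of an equilibrium and of a short periodic orbit, respectively. Parker and Goluskin~\cite{PG} extended the method to sums of LEs.

The duality argument yields neither a minimizer nor a rate of convergence, and both \cite{OG} and \cite{PG} point out that the infimum need not be attained. In ergodic optimization a minimizer is called a subaction, and an existence theorem is called a Ma\~n\'e lemma; see the surveys~\cite{Bochi,Jenkinson}. The standard results of this kind assume that the dynamics is expanding or uniformly hyperbolic, and they produce H\"older or Lipschitz subactions~\cite{Bousch,LT,ST,HLMXZ}. For LEs the closest result is that of Bochi and Garibaldi~\cite{BG}. They construct extremal norms for irreducible, strongly fiber-bunched cocycles over hyperbolic homeomorphisms, and they deduce Lipschitz dependence and rapid approximation by periodic orbits, extending results on the joint spectral radius~\cite{Wirth,Morris10}. These theorems do not cover an ODE with elliptic islands, homoclinic tangencies, or an equilibrium embedded in a chaotic attractor.

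Our results allow all of these features. We assume only a sign condition on the LEs of the maximizing measures. For a three-dimensional system that does not expand volume and has $\mu^*>0$, the condition can fail only at an equilibrium. Under this condition, for a $\cC^3$ system with a trapping region, we prove that the maximizing measures lie on a \emph{uniformly} hyperbolic set and that the infimum in \eqref{eq:dual} is attained by a function with H\"older continuous gradient. Convergence rates and Lipschitz dependence on $f$ follow. The same holds for sums of LEs in any dimension. We are not aware of an earlier general theorem giving a differentiable minimizer, even for uniformly hyperbolic flows. For time averages under the doubling map there may be no $\cC^1$ subaction~\cite{BJ}.

The proof has two ingredients. The first is that a trajectory cannot lose hyperbolicity without also losing some of the growth that is being maximized. Every trajectory therefore splits into stretches that grow no faster than $e^{\mu^*t}$ and stretches that can be closed into periodic orbits. For this we select times in the manner of Pliss~\cite{Pliss} and prove a finite-time version of Katok's closing lemma~\cite{Katok}. The second ingredient is an inequality for sequences of trajectory segments separated by jumps. Charging each jump in proportion to its length leads to Lipschitz subactions, as in~\cite{ST}. We instead cancel the first-order effect of each jump, using a covector field like the one in adjoint shadowing~\cite{Ni}, so that a superlinear charge suffices. A differentiable minimizer is then obtained by the insertion method of weak KAM theory~\cite{Bernard,FZ}.

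Section~\ref{sec:opt} states the results and constructs the optimal function. Section~\ref{sec:cons} derives the consequences for extremal trajectories and for computation. Section~\ref{sec:ex} treats the Lorenz and H\'enon--Heiles systems and shows that the hypothesis cannot be omitted. Section~\ref{sec:con} concludes.

\section{Existence of optimal auxiliary functions}
\label{sec:opt}

Section~\ref{sec:main} gives the setting and the two main theorems. Section~\ref{sec:steps} shows that long time steps with nearly maximal growth are hyperbolic, and section~\ref{sec:growth} uses this to bound the growth along every trajectory. Section~\ref{sec:V} extends the bound to trajectories with jumps and constructs the auxiliary function.

\subsection{Setting and main results}
\label{sec:main}

Throughout, $\cB\subset\R^n$ is a compact region with smooth boundary, and $f\in\cC^3(\R^n,\R^n)$ points strictly inward on $\partial\cB$. After changing $f$ far from $\cB$ we may assume that it has compact support. Fix $1\le k\le n$. Let $\Gr$ be the compact manifold of unit $k$-vectors of the form $z=z_1\wedge\dots\wedge z_k$, and let $E_z$ be the span of the $z_i$. For $k=1$, $\Gr$ is the sphere. Put
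\[
X=\cB\times\Gr\ \subset\ Y=\R^n\times\Gr\ \subset\ \R^N,\qquad N=n+\tbinom nk .
\]
Applying $\wedge^kD\phi_t(x)$ to $z$ and normalizing defines a flow $G_t$ on points $p=(x,z)$ of $Y$. With $Df^{[k]}$ denoting the additive compound matrix, this flow is generated by the $\cC^2$ vector field
\[
F(x,z)=\big(f(x),\,Df^{[k]}(x)z-\Phi(x,z)z\big),\qquad \Phi(x,z)=z^\T Df^{[k]}(x)z .
\]

For an invariant probability measure $\nu$ on $\cB$, let
\beq
\label{eq:Mj}
M_j(\nu)=\inf_{t>0}\frac1t\int\log\|\wedge^jD\phi_t\|\,\dd\nu ,
\eeq
with $M_0=0$ and $M_j=-\infty$ for $j>n$. If $\nu$ is ergodic with LEs $\mu_1\ge\dots\ge\mu_n$, then $M_j(\nu)=\mu_1+\dots+\mu_j$. In general $M_j(\nu)$ is the average over ergodic components. Let $M_j^*=\max_\nu M_j(\nu)$, so that $M_1^*=\mu^*$. We abbreviate $M^*=M_k^*$ and call $\nu$ \emph{maximizing} if $M_k(\nu)=M^*$. It is standard~\cite{Morris13,TGD,PG} that
\beq
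\label{eq:standard}
M^*=\inf_{t>0}\frac1t\log\max_{\cB}\|\wedge^kD\phi_t\|
=\max_{\hat\nu}\int\Phi\,\dd\hat\nu
=\inf_{V\in\cC^1}\max_X\big[\Phi+F\cdot\nabla V\big],
\eeq
where $\hat\nu$ ranges over $G_t$-invariant probability measures on $X$. If $\hat\nu$ projects to $\nu$, then $\int\Phi\,\dd\hat\nu\le M_k(\nu)$.

An ergodic measure that is not an equilibrium has a zero LE in the direction of $f$. It is called \emph{hyperbolic} if it has no other zero LE. An equilibrium is hyperbolic if it has no zero LE at all. Our hypothesis is the following.
\begin{quote}
\hyp{k}\quad Every ergodic maximizing measure is hyperbolic and has exactly $k$ positive LEs.
\end{quote}
Equivalently, every maximizing measure satisfies
\beq
\label{eq:gap}
M_{k-1}(\nu)<M^*,\qquad M_{k+2}(\nu)<M^*,\qquad
M_{k+1}(\nu)<M^*\ \text{ if $\nu$ is carried by equilibria}.
\eeq
The hypothesis also implies $M_{k+1}(\nu)\le M^*$ for every maximizing $\nu$.

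\begin{theorem}
\label{thm:main}
Let $f\in\cC^3$ point strictly inward on $\partial\cB$, and assume \hyp{k}.
\begin{enumerate}
\item There exist $\alpha\in(0,1)$ and $V\in\cC^{1+\alpha}(\R^N)$ such that
\[
\Phi+F\cdot\nabla V\le M^*\quad\text{on }X .
\]
Thus the infimum over $V$ in \eqref{eq:standard} is attained.
\item There is a constant $C$ such that $e^{M^*t}\le\max_{\cB}\|\wedge^kD\phi_t\|\le Ce^{M^*t}$ for all $t\ge0$.
\item There is a compact invariant set $Z\subset\cB$ such that an invariant measure is maximizing if and only if it is supported in $Z$. This set is the union of finitely many hyperbolic equilibria and a uniformly hyperbolic set without equilibria, all with $k$ unstable dimensions. One of the two parts may be empty.
\end{enumerate}
\end{theorem}

Suppose that $f$ is polynomial near $\cB$ and that $X$ is specified by polynomial conditions $g_i\ge0$ and $h_j=0$. As in~\cite{OG}, the \emph{SOS bound of degree $d$} is then the infimum of $B$ subject to
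\[
B-\Phi-F\cdot\nabla V=\sigma_0+\textstyle\sum_i\sigma_ig_i+\sum_j\rho_jh_j,
\]
where $V,\sigma_i,\rho_j$ are polynomials of degree at most $d$ and the $\sigma_i$ are SOS. The specification is \emph{Archimedean} if $R^2-|p|^2$ has a representation of the right-hand form for some $R$.

\begin{theorem}
\label{thm:rates}
Under the assumptions of theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item There are polynomials $V_d$ of degree at most $d$ with $\max_X[\Phi+F\cdot\nabla V_d]\le M^*+O(d^{-1-\alpha})$.
\item If $f$ is polynomial and $X$ has an Archimedean specification, then the SOS bound of degree $d$ is $M^*+O(d^{-a})$ for some $a>0$.
\item The largest value of $M_k$ among equilibria and periodic orbits of period at most $T$ is $M^*-O(T^{-b})$ for every $b>0$.
\item On some $\cC^3$ neighborhood of $f$, the hypothesis \hyp{k} holds and
\[
|M_k^*(g)-M_k^*(g')|\le C\|g-g'\|_{\cC^1(\cB)} .
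\]
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:check}
By \eqref{eq:gap}, the hypothesis holds if $M_k^*>\max(M_{k-1}^*,M_{k+2}^*)$ and each maximizing equilibrium has $\mu_{k+1}<0$. The inequality can be checked by comparing one periodic orbit with the upper bounds of~\cite{PG}. When $n=3$, $k=1$ and $\nabla\cdot f\le0$, it reduces to $\mu^*>0$.
\end{remark}

\subsection{Time steps with nearly maximal growth}
\label{sec:steps}

The growth along a trajectory in excess of the maximal rate is
\[
S(p,t)=\int_0^t\big[\Phi(G_{t'}p)-M^*\big]\dd t'=\log|\wedge^kD\phi_t(x)z|-M^*t .
\]
We sample the flow with a long time step $L$ and write $G=G_L$ and $s(p)=S(p,L)$. With $A=D\phi_L(x)$, define
\[
r_j(p)=\frac{\|\wedge^jA\|}{|(\wedge^kA)z|},\qquad \omega(p)=|f(x)\wedge z| .
\]
Thus $\omega$ is the distance from $f(x)$ to $E_z$, and the set $\{\omega=0\}$ is invariant.

\begin{lemma}
\label{lem:steps}
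There is $\gamma>0$ with the following property. For each $\varepsilon>0$ and each sufficiently large $L$, there is $c>0$ such that all $p\in X$ satisfy:
\begin{enumerate}
\item $s(p)<\varepsilon L$.
\item If $s(p)\ge-2\gamma L$, then $r_{k-1}$, $r_{k-1}r_{k+1}$ and $r_{k+2}$ are less than $e^{-4\gamma L}$ at $p$.
\item If $s(p)\ge-2\gamma L$ and $\omega(p)\le2c$, then $r_{k+1}(p)<e^{-4\gamma L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_i\to\infty$ and $p_i\in X$. Along a subsequence, the uniform measures on the segments $\{G_tp_i:0\le t\le L_i\}$ converge to an invariant $\hat\nu$, and $S(p_i,L_i)/L_i\to\int\Phi\,\dd\hat\nu-M^*\le0$. This proves part 1.

If part 2 holds for no $\gamma$, choose $(L_i,p_i)$ that violate it with $\gamma=1/i$. Then $\int\Phi\,\dd\hat\nu=M^*$, so the projection $\nu$ is maximizing. For fixed $t$ and $j\le n$, submultiplicativity gives
\[
\log\|\wedge^jD\phi_L(x)\|\le\frac1t\int_0^L\log\|\wedge^jD\phi_t(\phi_{t'}x)\|\,\dd t'+C_t .
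\]
Together with \eqref{eq:Mj} this implies
\beq
\label{eq:limr}
\limsup_{i\to\infty}L_i^{-1}\log r_j(p_i)\le M_j(\nu)-M^* .
\eeq
The right-hand side is negative for $j=k-1$ and $j=k+2$, and it is nonpositive for $j=k+1$. This contradicts the choice of $p_i$.

We argue in the same way for part 3, first for points with $\omega=0$. Now $\hat\nu$ is carried by $\{\omega=0\}$. If $0\ne f(x)\in E_z$, then
\[
|\wedge^kD\phi_t(x)z|\le\frac{|f(\phi_tx)|}{|f(x)|}\,\|\wedge^{k-1}D\phi_t(x)\| .
\]
For $\hat\nu$-almost every point the left-hand side grows at rate $M^*$, whereas by \eqref{eq:gap} the right-hand side would grow more slowly. Hence $\nu$ is carried by equilibria, and \eqref{eq:limr} is negative for $j=k+1$ as well. This proves part 3 on $\{\omega=0\}$, after decreasing $\gamma$. For fixed $L$, compactness extends the strict inequality to $\{\omega\le2c\}$ for some $c>0$.
\end{proof}

We fix this $\gamma$ and set
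\[
\Lambda=4n\sup\|Df\|+4\gamma,\qquad \kappa=\frac{\gamma}{100\Lambda},\qquad \varepsilon=\frac{\kappa\gamma^2}{\Lambda}.
\]
The step $L$ will always be large enough that lemma~\ref{lem:steps} applies and $e^{\gamma L}\ge2$. Constants denoted by $C$ may depend on $L$. Call $p\in X$ \emph{good} if $s(p)\ge-\gamma L$ and \emph{bad} otherwise. The good points form two compact sets,
\[
\Gamma_0=\{p\text{ good}:\omega(p)\le c\},\qquad \Gamma_1=\{p\text{ good}:\omega(p)\ge c\}.
\]
Since $Af(x)=f(\phi_Lx)$, we have
\beq
\label{eq:omega}
e^{-\Lambda L}\omega(p)\le\omega(Gp)\le r_{k+1}(p)\,\omega(p)\le e^{\Lambda L}\omega(p),
\qquad \omega(Gp)\le e^{-4\gamma L}\omega(p)\ \text{ on }\Gamma_0 .
\eeq

To each choice of $\Gamma\in\{\Gamma_0,\Gamma_1\}$ we attach a function $\tom$ and a splitting $T_pY=U^1\oplus U^2\oplus U^3\oplus U^4$, defined wherever $\tom>0$:
\[
\begin{array}{c|ccccc}
 &\tom&U^1&U^2&U^3&U^4\\ \hline
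\Gamma_0&1&E_z^\perp&E_z&T_z\Gr&\{0\}\\
\Gamma_1&\omega&(E_z+\R f(x))^\perp&E_z&T_z\Gr&\R F(p)
\end{array}
\]
Here $U^1$ and $U^2$ are subspaces of the factor $\R^n$. On $X$, the four projections and the coefficient of $F$ have norms at most $C/\tom$. The derivative $DG$ is block triangular, since it maps $U^i$ into $\bigoplus_{i'\ge i}U^{i'}$. Denote its diagonal blocks by $B^i(p)$, and put
\[
\lambda(p)=\max\Big\{\frac{\tom(Gp)}{\tom(p)}\|B^1(p)\|,\ \|B^2(p)^{-1}\|,\ \|B^3(p)\|\Big\}.
\]
Then
\beq
\label{eq:lambda}
\lambda\le e^{-4\gamma L}\ \text{ on }\Gamma,\qquad \lambda\le e^{\Lambda L}\ \text{ wherever }\tom>0 .
\eeq
To see this, apply the exterior powers of $A$ to $\xi\wedge z$ or to $\xi\wedge f\wedge z$, where $\xi\in U^1$. This bounds the first entry in the maximum by $r_{k+1}$ for $\Gamma_0$ and by $r_{k+2}$ for $\Gamma_1$. The block $B^2=A|_{E_z}$ has inverse of norm at most $r_{k-1}$. Finally, under the identification $T_z\Gr=\mathrm{Hom}(E_z,E_z^\perp)$, we have $B^3\zeta=A^\perp\zeta(B^2)^{-1}$. Here $A^\perp$ is the map induced on $\R^n/E_z$, whose norm is at most $r_{k+1}$.

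\subsection{Shadowing and purely exponential growth}
\label{sec:growth}

Fix $\Gamma\in\{\Gamma_0,\Gamma_1\}$. Consider a sequence $(p_j)$ in $X$ that is either finite or periodic and indexed by $\mathbb Z$. Its jumps are $e_j=|Gp_{j-1}-p_j|$, with $e_j=0$ at the first index of a finite sequence. Call $j$ a \emph{$\kappa$-anchor} if, in every interval of indices containing $j$, the fraction of points outside $\Gamma$ is at most $\kappa$. We define $2\kappa$-anchors likewise. At any anchor, $p_j\in\Gamma$. The next lemma allows arbitrarily long departures from $\Gamma$, as long as the jumps occur at anchors.

\begin{lemma}
\label{lem:shadow}
There are $\eta,C>0$ with the following property. Suppose that $(p_j)$ has a $2\kappa$-anchor, that $e_j\le\eta$ at all $2\kappa$-anchors, and that $e_j=0$ at all other indices. Then there exist $\tau_j\in\R$ and points $p_j'=\exp_{p_j}\xi_j$ of $Y$, with $\xi_j\in U^1\oplus U^2\oplus U^3$, such that
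\[
p_j'=G_{L+\tau_j}(p_{j-1}'),\qquad |\xi_j|+|\tau_j|\le C\rho_j,\qquad\text{where}\quad \rho_j=\sum_ie_i\,e^{-\gamma L|i-j|}.
\]
If $(p_j)$ is periodic, then $(p_j',\tau_j)$ has the same period. If $\Gamma=\Gamma_0$, then $\tau_j=0$.
\end{lemma}

\begin{proof}
Let $w_j$ be the distance from $j$ to the nearest $2\kappa$-anchor, and put $a_j=e^{\gamma Lw_j/25}$. An interval $I$ that contains $j$ or is adjacent to it has at most $2\kappa(|I|+w_j+1)$ points outside $\Gamma$. Since $4\gamma\le\Lambda$ and $4\kappa\Lambda=\gamma/25$, the bounds \eqref{eq:lambda} give
\beq
\label{eq:prod}
\prod_{i\in I}\lambda(p_i)\le Ca_j\,e^{-3\gamma L|I|}.
\eeq
We also have $\tom(p_j)\ge1/(Ca_j)$, which shows in particular that the splitting is defined along the sequence. Only $\Gamma_1$ needs an argument. Moving from $j$ toward its nearest anchor, we reach a point of $\Gamma_1$ within $2\kappa(w_j+1)$ steps. The only possible jump on the way lands on that point. For small $\eta$ the bound therefore follows from \eqref{eq:omega}.

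Let $Q_j$ be the linear map that projects each $U^i$ at $Gp_{j-1}$ orthogonally onto $U^i$ at $p_j$. Jumps land in $\Gamma$, near which the splitting is Lipschitz, so $|Q_j\xi-\xi|\le Ce_j|\xi|$. The maps $T_j=Q_jDG(p_{j-1})$ are block triangular. For small $\eta$, their diagonal blocks obey the bounds that define $\lambda(p_{j-1})$ up to a factor $2\le e^{\gamma L}$, with $\tom(p_j)$ in place of $\tom(Gp_{j-1})$. Consider the product of the first or the third diagonal blocks from an index $i\le j$ to $j$, or the product of the inverse second blocks from $i\ge j$ back to $j$. The factors of $\tom$ telescope, so by \eqref{eq:prod} each such product has norm at most
\beq
\label{eq:green}
Ca_j^2\,e^{-2\gamma L|i-j|}.
\eeq

Given vectors $b_j\in T_{p_j}Y$, we now solve the linear system
\beq
\label{eq:linear}
\xi_j=T_j\xi_{j-1}+\tau_jF(p_j)+b_j,\qquad \xi_j\in U^1\oplus U^2\oplus U^3 .
\eeq
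Variation of constants gives first the $U^1$ component as a sum over earlier indices, then the $U^2$ component as a sum over later indices, and then the $U^3$ component as a sum over earlier indices. The $U^4$ component of the equation determines $\tau_j$ when $\Gamma=\Gamma_1$, and we take $\tau_j=0$ otherwise. This solution is linear in $(b_j)$ and preserves periodicity.

For $0\le m\le10$, the weight $a_j^{-m}\rho_j$ changes by a factor of at most $e^{1.4\gamma L}$ between neighboring indices, so it can be summed against \eqref{eq:green}. Each of the first three stages loses a factor $Ca_j$ from the projection and $Ca_j^2$ from the summation. The last stage loses $Ca_j$. Hence
\beq
\label{eq:linbound}
|b_j|\le a_j^{-10}\rho_j\ \text{ for all }j\qquad\Longrightarrow\qquad|\xi_j|+|\tau_j|\le C\rho_j\ \text{ for all }j.
\eeq

The flow $G_t$ is $\cC^2$. The equation $p_j'=G_{L+\tau_j}(p'_{j-1})$ therefore has the form \eqref{eq:linear}, where $b_j$ is a continuous function of small $(\xi_{j-1},\tau_j)$ and $|b_j|\le C(e_j+|\xi_{j-1}|^2+\tau_j^2)$. Because jumps occur only at anchors, $e_j\le a_j^{-10}\rho_j$ and $\rho_j\le C\eta\,a_j^{-10}$. On the set where $|\xi_j|+|\tau_j|\le R\rho_j$ for all $j$, it follows that
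\[
|b_j|\le C(1+R^2\eta)\,a_j^{-10}\rho_j .
\]
Choose $R$ large and then $\eta$ small. By \eqref{eq:linbound}, solving \eqref{eq:linear} maps this set continuously into itself. In the periodic case we use only sequences with the given period, so the set is always convex, compact and finite dimensional. Brouwer's theorem gives a fixed point.
\end{proof}

\begin{prop}
\label{prop:growth}
There is $K_0\ge0$ such that $S(p,t)\le K_0$ for all $t\ge0$ and all $p$ in a neighborhood of $X$ in $Y$.
\end{prop}

\begin{proof}
A neighborhood of $X$ flows into $X$ within unit time, and $\Phi$ is bounded. It therefore suffices to fix $L$ and bound $\sum_js(p_j)$ over finite orbits $p_j=G^jp_0$ in $X$. Cut such an orbit just after its last point in $\Gamma_1$. We treat the two parts separately, using $\Gamma=\Gamma_1$ on the first and $\Gamma=\Gamma_0$ on the second. If no point lies in $\Gamma_1$, the first part is empty. Within a part, call a maximal interval without $\kappa$-anchors a \emph{gap}.

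\emph{The sum of $s$ over a gap is nonpositive.} Each index of a gap lies in an interval in which the fraction of points outside $\Gamma$ exceeds $\kappa$. Such an interval contains no anchor, so it lies in the gap. A minimal cover of the gap by these intervals covers each index at most twice. Thus at least a fraction $\kappa/2$ of the gap lies outside $\Gamma$. In the second part all of these points are bad.

In the first part $\omega>0$, and we follow the quantity $\log\min(\omega,c)$. By \eqref{eq:omega}, it falls by at least $4\gamma L$ in a step from $\Gamma_0$, it does not rise in a step from $\Gamma_1$, and it rises by at most $\Lambda L$ in a step from a bad point. A gap either ends with a point of $\Gamma_1$ or is followed by one, and there the quantity takes its largest possible value. So if the gap has $n_0$ points in $\Gamma_0\setminus\Gamma_1$ and $n_b$ bad points, then $4\gamma n_0\le\Lambda n_b$, and hence $n_0+n_b\le\Lambda n_b/(2\gamma)$.

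In either part, then, at least a fraction $\kappa\gamma/\Lambda$ of the gap is bad. The mean of $s$ over the gap is at most $\varepsilon L-(\kappa\gamma/\Lambda)\gamma L=0$.

\emph{The sum of $s$ between nearby anchors is bounded.} Let $i<j$ be $\kappa$-anchors with $|p_i-p_j|\le\eta$, and repeat $p_i,\dots,p_{j-1}$ periodically. Jumps occur only at the copies of $i$. An interval containing such a copy is made of copies of intervals $[i,l]$ and at most one copy of an interval $[l,j-1]$. The latter has at most $\kappa(j-l+1)\le2\kappa(j-l)$ points outside $\Gamma$. So the copies of $i$ are $2\kappa$-anchors, and lemma~\ref{lem:shadow} gives a closed trajectory, possibly stationary. This trajectory lies in $X$, and by \eqref{eq:standard} its value of $S$ over a period is nonpositive. The sum of $\rho_l$ over a period is at most $C\eta$, so $\sum_{l=i}^{j-1}s(p_l)\le C\eta$.

To finish, partition $\Gamma$ into $N_0$ cells of diameter at most $\eta$. From the first anchor, pass to the last anchor whose point is in the same cell. These indices, including both ends, contribute at most $C\eta+\varepsilon L$. Cross the following gap, if there is one, and repeat from the next anchor. No cell is used twice, so the sum over each part is at most $N_0(C\eta+\varepsilon L)$.
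\end{proof}

The norm of $\wedge^kD\phi_t$ is attained on $\Gr$. Proposition~\ref{prop:growth} and \eqref{eq:standard} therefore prove part 2 of theorem~\ref{thm:main}.

\subsection{Construction of the auxiliary function}
\label{sec:V}

The conclusion of proposition~\ref{prop:growth} does not involve $L$. We now choose a new step $L$ so large that
\beq
\label{eq:newL}
\gamma L\ge3K_0+7,
\eeq
and we redefine $G$, $s$, $c$, $\Gamma_0$ and $\Gamma_1$ accordingly. A single bad step now loses more than any trajectory can gain.

\subsubsection{Trajectories with jumps}

If $s+V\circ G=V$ held identically, then the differential of $V$ would satisfy \eqref{eq:adjoint} below. That linear equation can be solved on each good set, whether or not such a $V$ exists. We identify covectors on $Y$ with tangent vectors in $\R^N$.

\begin{lemma}
\label{lem:theta}
For each $\Gamma\in\{\Gamma_0,\Gamma_1\}$ there is a covector field $\theta_\Gamma$ on $\{\tom>0\}$, H\"older continuous on compact sets, such that
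\beq
\label{eq:adjoint}
\theta_\Gamma(p)\cdot\xi=Ds(p)\xi+\theta_\Gamma(Gp)\cdot DG(p)\xi
\qquad\text{for }p\in\Gamma,\ \ \xi\in U^1\oplus U^2\oplus U^3 .
\eeq
Moreover, $\theta_{\Gamma_1}\cdot F=M^*-\Phi$.
\end{lemma}

\begin{proof}
Write $\theta^i$ for the restriction to $U^i$. The last condition prescribes $\theta^4$ when $U^4\ne\{0\}$. We construct $\theta^3,\theta^2,\theta^1$ in that order. By triangularity, \eqref{eq:adjoint} on $U^i$ reads
\[
\theta^i(p)=\theta^i(Gp)B^i(p)+b^i(p),
\]
where $b^i$ is determined by the components already constructed and is H\"older on compact sets. Let $\chi:Y\to[0,1]$ be smooth, equal to $1$ on $\Gamma$, and compactly supported in $\{\tom>0,\ \lambda<1/2\}$. It suffices to solve
\[
\theta^i(p)=\chi(p)\big[\theta^i(Gp)B^i(p)+b^i(p)\big]\quad(i=1,3),\qquad
\theta^2(Gp)=\chi(p)\big[\theta^2(p)-b^2(p)\big]B^2(p)^{-1}.
\]
Iterating forward for $i=1,3$ and backward for $i=2$ gives a series solution. Its $m$th term has supremum norm $O(2^{-m})$, because the factors of $\tom$ telescope and $\tom$ is bounded above and below on the support of $\chi$. The same term has H\"older norm $O(C^m)$, because $G$ and $G^{-1}$ are Lipschitz. By interpolation, the series converges in a H\"older norm of smaller exponent.
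\end{proof}

Interpolating with a smooth function of $\omega$, we obtain $\alpha\in(0,1)$ and $\theta\in\cC^\alpha(X,\R^N)$ such that $\theta=\theta_{\Gamma_1}$ where $\omega\ge c$ and $\theta=\theta_{\Gamma_0}$ where $\omega\le c/2$.

\begin{prop}
\label{prop:jumps}
There is $K$ such that every finite sequence $p_0,\dots,p_m$ in $X$ satisfies
\beq
\label{eq:jumps}
\sum_{j=0}^ms(p_j)+\sum_{j=1}^m\Big[\theta(p_j)\cdot(Gp_{j-1}-p_j)-K|Gp_{j-1}-p_j|^{1+\alpha}\Big]\le3K_0+6 .
\eeq
\end{prop}

\begin{proof}
We will choose $\eta$ small and then $K$ large. Call a sequence \emph{pure} if its jumps are at most $\eta$ and it lies entirely in $\Gamma_1$ or entirely in $\Gamma_0\cap\{\omega\le c/2\}$. Every index of a pure sequence is an anchor, so lemma~\ref{lem:shadow} applies. Taylor expansion in $\R^N$ gives
\begin{align*}
\xi_j&=(Gp_{j-1}-p_j)+DG(p_{j-1})\xi_{j-1}+\tau_jF(p_j)+O(\rho_j^2),\\
S(p_{j-1}',L+\tau_j)&=s(p_{j-1})+Ds(p_{j-1})\xi_{j-1}+\tau_j\big[\Phi(p_j)-M^*\big]+O(\rho_j^2).
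\end{align*}
Take the inner product of the first line with $\theta(p_j)=\theta_\Gamma(Gp_{j-1})+O(e_j^\alpha)$, and add the second line. The terms in $\tau_j$ cancel or vanish, and \eqref{eq:adjoint} yields
\[
s(p_{j-1})+\theta(p_j)\cdot(Gp_{j-1}-p_j)
=S(p'_{j-1},L+\tau_j)+\theta(p_j)\cdot\xi_j-\theta(p_{j-1})\cdot\xi_{j-1}+O(\rho_j^{1+\alpha}).
\]
Sum over $j$ and add $s(p_m)=S(p_m',L)+O(\eta)$. The values of $S$ add up along a single trajectory, so their total is at most $K_0$. The terms $\theta\cdot\xi$ telescope to $O(\eta)$. Young's inequality for convolutions gives $\sum\rho_j^{1+\alpha}\le C\sum e_j^{1+\alpha}$. Thus, for small $\eta$ and large $K$, the left-hand side of \eqref{eq:jumps} is at most $K_0+1$ on every pure sequence. The same bound holds for a sequence of one point.

Decreasing $\eta$ and then increasing $K$, we can also arrange that each bracket in \eqref{eq:jumps} is at most $1$, and that it is at most $-3K_0-6$ when $e_j>\eta$. Now divide an arbitrary sequence into bad points and \emph{runs}, meaning maximal intervals of good points whose internal jumps are at most $\eta$. Assign both $s(p_j)$ and the $j$th bracket to the index $j$.

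Once $\omega\le c$ at some point of a run, \eqref{eq:omega} gives $\omega\le c/16+C\eta\le c/2$ at all later points of that run. So a run consists of at most three pieces: a pure sequence in $\Gamma_1$, a single point, and a pure sequence in $\Gamma_0$. It contributes at most $3(K_0+2)$, and it contributes at most $0$ if it begins with a jump larger than $\eta$. By \eqref{eq:newL}, a bad point contributes at most $-3K_0-6$. Every run that does not start at $p_0$ either follows a bad point or begins with a large jump. This proves \eqref{eq:jumps}.
\end{proof}

\subsubsection{Insertion of a differentiable function}

Call a continuous function $v$ on $\R^N$ \emph{$\alpha$-semiconvex} if, for some constant $C$,
\[
v(tp+(1-t)q)\le tv(p)+(1-t)v(q)+Ct(1-t)|p-q|^{1+\alpha}
\]
for all $p,q$ and all $t\in[0,1]$. We use the following version of Ilmanen's lemma, due to Kry\v stof~\cite{Krystof}: if $V_-\le V_+$ on $\R^N$, and both $V_-$ and $-V_+$ are $\alpha$-semiconvex, then some function with $\alpha$-H\"older gradient lies between them.

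\begin{proof}[Proof of theorem~\ref{thm:main}, part 1]
Let $u(p)$ be the supremum of the left-hand side of \eqref{eq:jumps} over sequences with $p_0=p$. Then $u$ is bounded on $X$. For $w\in X$ put
\beq
\label{eq:v}
v(w)=\sup_{q\in X}\big[u(q)+\theta(q)\cdot(w-q)-K|w-q|^{1+\alpha}\big].
\eeq
Placing $p$ in front of a sequence that starts at $q$ shows that $s+v\circ G\le u$. For $p\in\R^N$ define
\begin{align*}
V_-(p)&=\sup_{q\in X}\big[u(q)+\theta(q)\cdot(p-q)-K'|p-q|^{1+\alpha}\big],\\
V_+(p)&=\inf_{w\in X}\big[v(w)+\theta(w)\cdot(p-w)+K'|p-w|^{1+\alpha}\big].
\end{align*}
On $X$ we have $u\le V_-$ and $V_+\le v$. Both $V_-$ and $-V_+$ are $\alpha$-semiconvex, being finite suprema of functions whose gradients are uniformly $\alpha$-H\"older. By \eqref{eq:v},
\[
u(q)+\theta(q)\cdot(p-q)-v(w)-\theta(w)\cdot(p-w)\le K|w-q|^{1+\alpha}+|\theta(q)-\theta(w)|\,|p-w| .
\]
For large $K'$ the right-hand side is at most $K'(|p-q|^{1+\alpha}+|p-w|^{1+\alpha})$, so $V_-\le V_+$ everywhere. Insert $V_0\in\cC^{1+\alpha}$ between them. On $X$,
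\beq
\label{eq:discrete}
s+V_0\circ G\le s+v\circ G\le u\le V_0 .
\eeq

It remains to pass to continuous time. Cut off $V_0$ away from $X$ so that it has compact support. Extend $F$ and $\Phi$ to compactly supported $\cC^2$ functions on $\R^N$, which also extends $G_t$ and $S$. Define
\[
V(p)=\frac1L\int_0^L\big[V_0(G_tp)+S(p,t)\big]\dd t .
\]
This function is $\cC^{1+\alpha}$. The sum $V(G_hp)+S(p,h)$ is given by the same integral taken over $[h,L+h]$. Differentiating at $h=0$ gives
\beq
\label{eq:identity}
\Phi+F\cdot\nabla V-M^*=\frac1L\big(s+V_0\circ G-V_0\big)\quad\text{on }\R^N .
\eeq
By \eqref{eq:discrete}, this is nonpositive on $X$.
\end{proof}

\section{Extremal trajectories and convergence rates}
\label{sec:cons}

Section~\ref{sec:Z} completes the proof of theorem~\ref{thm:main}, and the remaining subsections prove theorem~\ref{thm:rates}. We keep the function $V$ just constructed and write
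\[
W=M^*-\Phi-F\cdot\nabla V .
\]
Then $W\ge0$ on $X$, and \eqref{eq:identity} shows that $W$ is itself of class $\cC^{1+\alpha}$.

\subsection{The most unstable trajectories}
\label{sec:Z}

\begin{proof}[Proof of theorem~\ref{thm:main}, part 3]
Use the notation of section~\ref{sec:steps} with a step $L$ such that $\gamma L\ge2\max_X|V|$. Along a trajectory that stays in $X\cap\{W=0\}$ we have $S(p,t)=V(p)-V(G_tp)$, so all of its points are good. Let $\hat Z$ be the union of the complete trajectories in $X\cap\{W=0,\ \omega\ge c\}$. This is a compact invariant subset of $\Gamma_1$, and its projection $Z_1\subset\cB$ contains no equilibria. Let $Z$ be the union of $Z_1$ and the maximizing equilibria. Those equilibria form a closed set, and each is hyperbolic and hence isolated, so there are finitely many.

At each point of $Z_1$ we have $\|\wedge^kD\phi_t\|\ge e^{M^*t}/C$, so all invariant measures on $Z$ are maximizing. Conversely, let $\nu$ be ergodic and maximizing. Its unstable Oseledets spaces give an ergodic lift $\hat\nu$ with $\int\Phi\,\dd\hat\nu=M^*$. Then $\int W\dd\hat\nu=0$, so $W$ vanishes on the support of $\hat\nu$. If this support is not contained in $\hat Z$, then almost every trajectory visits $\{\omega<c\}$, after which $\omega\to0$ by \eqref{eq:omega}. In that case $\hat\nu$ is carried by $\{\omega=0\}$, and $\nu$ is an equilibrium, as in the proof of lemma~\ref{lem:steps}. Either way $\nu$ is supported in $Z$. Ergodic decomposition extends this to all maximizing measures.

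Over $\hat Z$, the cocycle $DG$ modulo $F$ is block triangular with bounded entries. By \eqref{eq:lambda}, the blocks $B^1$ and $B^3$ are uniformly exponentially contracting, and the $k$-dimensional block $B^2$ is uniformly expanding. Such a cocycle has an exponential dichotomy. So does $D\phi_L$ modulo $f$, whose diagonal blocks are $B^1$ and $B^2$. The stable and unstable spaces of the latter are characterized by decay in forward and backward time, so they depend only on $x$. On a compact invariant set without equilibria, a dichotomy modulo the flow direction is equivalent to uniform hyperbolicity~\cite{Doering}. Thus $\hat Z$ is hyperbolic for $G_t$ and $Z_1$ is hyperbolic for $\phi_t$, each with $k$ unstable dimensions.
\end{proof}

\subsection{Upper bounds from polynomials}

\begin{proof}[Proof of theorem~\ref{thm:rates}, parts 1 and 2]
After subtracting a constant, $V$ has compact support. Choose $R$ so that the cube $\mathcal Q=[-R/2,R/2]^N$ contains this support and $X$. For odd $m$, let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and form the Jackson-type kernel
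\[
\mathcal K(h)=c_m\prod_{i=1}^N\big[\mathsf T_m(h_i/R)/h_i\big]^4 ,
\]
normalized to have integral $1$ over $2\mathcal Q$. This is an even, nonnegative polynomial of degree less than $4Nm$. Since $|\mathsf T_m(t)|=|\sin(m\arcsin t)|$, its second moment over $2\mathcal Q$ is $O(m^{-2})$. Let $V_d=\mathcal K*V$, where $m$ is the largest odd integer with $4Nm\le d$. Then $V_d$ is a polynomial of degree at most $d$, and $\nabla V_d(p)=\int_{2\mathcal Q}\mathcal K(h)\nabla V(p-h)\,\dd h$ for $p\in\mathcal Q$.

Both $V$ and $\Psi=F\cdot\nabla V$ are $\cC^{1+\alpha}$, so
\begin{align*}
F(p)\cdot\nabla V(p-h)&=\Psi(p-h)+[F(p)-F(p-h)]\cdot\nabla V(p-h)\\
&=\Psi(p)-\nabla\Psi(p)\cdot h+DF(p)h\cdot\nabla V(p)+O(|h|^{1+\alpha}).
\end{align*}
The linear terms integrate to zero against $\mathcal K$. Hence $F\cdot\nabla V_d=\Psi+O(d^{-1-\alpha})$ on $X$, which proves part 1.

For part 2 we use the effective Positivstellensatz of Baldi and Mourrain~\cite{BM}. After rescaling, it states the following for a fixed Archimedean specification of $X$ and a large enough cube $\mathcal Q$. Every polynomial $P>0$ on $X$ has a representation $\sigma_0+\sum\sigma_ig_i+\sum\rho_jh_j$ whose degree is at most a fixed polynomial in $\deg P$ and $\max_{\mathcal Q}|P|/\min_XP$. Apply this to $P=M^*+1/d-\Phi-F\cdot\nabla V_d$, using the polynomial expressions for $F$ and $\Phi$. The degree of $P$ is $d+O(1)$, its values on $\mathcal Q$ are bounded uniformly in $d$, and $P\ge1/(2d)$ on $X$ for large $d$. So the bound $M^*+1/d$ has an SOS certificate of degree $O(d^C)$.
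\end{proof}

\subsection{Lower bounds from periodic orbits}
\label{sec:periodic}

We use two standard properties of the hyperbolic set $\hat Z$, which hold for suitable $\delta,C>0$~\cite{FH,Palmer}.
\begin{enumerate}
\item[(a)] If $p,q\in\hat Z$ and $|G_tp-G_tq|\le\delta$ for $|t|\le m/2$, then $|G_\tau p-q|\le Ce^{-\delta m}$ for some $|\tau|\le1$.
\item[(b)] A closed chain of trajectory segments in $\hat Z$, with durations at least $1$ and jumps at most $\epsilon\le\delta$, is followed within distance $C\epsilon$ by a periodic trajectory. The time averages of a fixed Lipschitz function along the chain and along this trajectory differ by $O(\epsilon)$.
\end{enumerate}
The counting argument below is due to Bressaud and Quas~\cite{BQ}; see~\cite{HLMXZ} for Axiom A flows.

\begin{proof}[Proof of theorem~\ref{thm:rates}, part 3]
We may assume that no equilibrium is maximizing, so that $\hat Z$ is nonempty. Take a finite open cover $\mathcal O$ of $\hat Z$ such that points in the same member stay within $\delta$ of each other for unit time. Let $N_m$ be the size of a smallest subcover of $\bigvee_{j=0}^{m-1}G_{-j}\mathcal O$. By subadditivity, $\frac1m\log N_m$ converges to its infimum $h$. Form a directed graph on such a subcover, with an edge $O\to O'$ whenever $O\cap G_{-m}O'\ne\emptyset$. There are at least $N_{ml}\ge e^{hml}$ paths with $l$ vertices.

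If the graph has no cycle of length at most $l$, then each such path has distinct vertices and is determined by its set of vertices. In that case $e^{hml}\le\binom{N_m}{l}\le(eN_m/l)^l$, so $l\le eN_me^{-hm}$. Consequently there is a cycle $(O_i)$ of length $e^{o(m)}$.

Pick $p_i\in O_i\cap G_{-m}O_{i+1}$. The trajectories of $G_mp_i$ and $p_{i+1}$ stay within $\delta$ for time $m$. By (a), segments of durations $m+\tau_i$ starting at the points $G_{m/2}p_i$ form a closed chain with jumps $O(e^{-\delta m})$. Since $W=0$ on this chain, (b) gives a periodic trajectory of period $e^{o(m)}$ on which the mean of $W$ is $O(e^{-\delta m})$. Its projection is a periodic orbit near $Z_1$ with $M_k\ge M^*-O(e^{-\delta m})$. Taking $m=\lceil(b/\delta)\log T\rceil$ for large $T$ proves the claim.
\end{proof}

\subsection{Dependence on the ODE}

\begin{proof}[Proof of theorem~\ref{thm:rates}, part 4]
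We first show that $M_k^*$ is continuous at $f$. Upper semicontinuity follows from the first formula in \eqref{eq:standard}. The maximizing equilibria are hyperbolic, and so are the periodic orbits of section~\ref{sec:periodic} for large $m$, since they lie near $Z_1$. These orbits persist under perturbation and their LEs vary continuously, which gives lower semicontinuity.

By \eqref{eq:Mj}, each $M_j$ is upper semicontinuous jointly in the vector field and the measure. Suppose that $g_i\to f$ and that a maximizing measure of each $g_i$ violates \eqref{eq:gap}. A limit of these measures is then maximizing for $f$ and also violates \eqref{eq:gap}. So \hyp{k} holds near $f$.

Proposition~\ref{prop:jumps} was proved using two values of $L$. Keep these values and the constants $\gamma,\Lambda,\kappa,\varepsilon,c$ that go with them. As $g\to f$, the functions $s$, $r_j$ and $\omega$ converge uniformly on $X$. The conclusions of lemma~\ref{lem:steps} are strict inequalities, so they hold for all $g$ near $f$ under the conditions $s\ge-\gamma L$ and $\omega\le c$. Only these conditions were used afterward. The other constants in lemmas~\ref{lem:shadow} and~\ref{lem:theta} and propositions~\ref{prop:growth} and~\ref{prop:jumps} depend only on the constants just listed, a $\cC^3$ bound on the vector field, and a neighborhood that flows into $\cB$ within unit time. Hence $K$ and $\max|\theta|$ are bounded uniformly for $g$ near $f$.

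Let $g$ and $g'$ be near $f$. Apply \eqref{eq:jumps} for $g$ to a trajectory of $g'$ in $X$ that has growth rate $M_k^*(g')$, sampled with step $L$. By Gronwall's inequality the jumps are $O(\|g-g'\|_{\cC^1})$, and so is the difference between the logarithmic growths under $g$ and $g'$ in one step. Dividing by $mL$ and letting $m\to\infty$ gives $M_k^*(g')-M_k^*(g)\le C\|g-g'\|_{\cC^1}$. Exchanging $g$ and $g'$ completes the proof.
\end{proof}

\section{Examples}
\label{sec:ex}

In this section $k=1$. We return to the two systems for which bounds were computed in~\cite{OG}, and then we give examples in which the hypothesis and the conclusions both fail.

\subsection{The Lorenz system}

The Lorenz system has right-hand side
\[
f(x)=\big(\sigma(x_2-x_1),\ rx_1-x_2-x_1x_3,\ x_1x_2-\beta x_3\big).
\]
Let $\cB$ be a large ball centered at $(0,0,\sigma+r)$, on whose boundary $f$ points strictly inward. For a range of parameters that includes the standard ones, the explicit construction in~\cite{Leonov} gives sharp bounds that are attained at the origin. Our theorems apply without knowledge of where the maximum is attained.

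\begin{prop}
For all $\sigma,\beta>0$ and $r>1$, the Lorenz system satisfies \hyp{1}. Hence all conclusions of theorems~\ref{thm:main} and~\ref{thm:rates} hold for its maximal LE.
\end{prop}

\begin{proof}
The divergence is negative. The origin has two negative eigenvalues and a positive eigenvalue $\mu_0$, which satisfies $\mu_0(\mu_0+\sigma+1)=\sigma(r-1)$. By remark~\ref{rem:check}, it suffices to show that the other two equilibria have leading LE below $\mu_0$. Their characteristic polynomial is
\[
\zeta^3+(\sigma+\beta+1)\zeta^2+\beta(\sigma+r)\zeta+2\sigma\beta(r-1),
\]
which has no nonnegative real root. Suppose its roots are $a\pm ib$ and $-l$ with $a>0$. Then
\[
l=\beta+(\sigma+1+2a),\qquad a^2+b^2>2al,\qquad l(a^2+b^2)=2\sigma\beta(r-1).
\]
Thus $al^2<\sigma\beta(r-1)$. Since $l^2\ge4\beta(\sigma+1+2a)$, we find $a(a+\sigma+1)<\sigma(r-1)$, and so $a<\mu_0$.
\end{proof}

\subsection{The H\'enon--Heiles system}

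Conservation of energy produces an extra zero LE in a Hamiltonian system. We remove it by working on one energy surface at a time.

\begin{prop}
\label{prop:ham}
Let $H$ be a smooth Hamiltonian on $\R^4$. Let $\Sigma$ be a compact component of $\{H=H_0\}$ on which $\nabla H\ne0$, and suppose that the maximal LE on $\Sigma$ is positive. Then theorem~\ref{thm:main} and parts 1--3 of theorem~\ref{thm:rates} hold for the flow on $\Sigma$, with $X$ replaced by the unit tangent bundle of $\Sigma$. The maximal LE of the neighboring energy surfaces is a Lipschitz function of the energy near $H_0$.
\end{prop}

\begin{proof}
Let $f$ be the Hamiltonian vector field, and put $g=f-(H-H_0)\nabla H$. This field points strictly into a thin shell $|H-H_0|\le\epsilon$ around $\Sigma$, and all of its invariant measures in the shell lie on $\Sigma$. The flows of $f$ and $g$ agree on $\Sigma$, so their derivatives agree on vectors tangent to $\Sigma$.

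The flow on $\Sigma$ preserves a volume form and has no equilibria. An ergodic measure therefore has tangential LEs $\mu,0,-\mu$. Its fourth LE under $g$ is the mean of $-|\nabla H|^2$, which is negative. Thus $g$ satisfies \hyp{1} and has the same maximal LE as the flow on $\Sigma$. Apply the theorems to $g$ and restrict to the unit tangent bundle of $\Sigma$. The SOS estimate follows from the same polynomials $V_d$. The last claim holds because $g$ depends affinely on $H_0$.
\end{proof}

For the H\'enon--Heiles Hamiltonian $H=\frac12|x|^2+x_1^2x_2-\frac13x_2^3$, each energy $0<H_0<1/6$ has a compact regular component. Proposition~\ref{prop:ham} applies to it as soon as it contains one hyperbolic periodic orbit. At $H_0=1/7$, such an orbit with $\mu_1\approx0.23081$ was found numerically in~\cite{OG}. The proposition concerns individual surfaces, and we do not claim that a single optimal function exists on the whole range of energies used there.

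\begin{remark}
A smooth flow on a closed manifold can be treated similarly. Embed the manifold in $\R^n$, let $\pi$ be the nearest-point projection, and use the field $f(\pi x)-(x-\pi x)$, whose additional LEs equal $-1$. Applied to a suspension, theorem~\ref{thm:main} gives a dichotomy for every smooth area-preserving diffeomorphism $\psi$ of a closed surface. Either $\max\|D\psi^m\|$ grows subexponentially, or it lies between $e^{m\mu^*}$ and $Ce^{m\mu^*}$ for all $m\ge0$, with $\mu^*>0$.
\end{remark}

\subsection{Systems without an optimal function}

The region $\mathbb T^2\times[-2,2]$ embeds in $\R^3$. On it, for small $\epsilon\ge0$, consider
\[
\ddt\varphi_1=1,\qquad \ddt\varphi_2=1+\epsilon-\cos\varphi_2,\qquad \ddt v=(2+\sin\varphi_2+\cos\varphi_2)(v-v^3).
\]
Along every trajectory the mean of $\sin\varphi_2$ is zero, and the mean of $\ddt\varphi_2$ is $\sqrt{2\epsilon+\epsilon^2}$. The maximal LE is attained on $v=0$ and equals $3+\epsilon-\sqrt{2\epsilon+\epsilon^2}$, which is not Lipschitz at $\epsilon=0$.

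For $\epsilon=0$, the only maximizing measure is on the periodic orbit $\varphi_2=v=0$, whose LEs are $3,0,0$. Take the trajectory in $v=0$ with $\varphi_2(t)=\pi$, for which $1-\cos\varphi_2(0)=2/(1+t^2)$. Since $\sin\varphi_2=\ddt\log(1-\cos\varphi_2)$, perturbations of $v$ grow over $[0,t]$ by a factor of at least $e^{-\pi}(1+t^2)e^{3t}$. An optimal auxiliary function would limit this factor to $Ce^{3t}$, so none exists. Thus hyperbolicity cannot be omitted from \hyp{1}. Adding a strongly contracting variable gives the same failure in a volume-contracting system with $n=4$.

The condition on the number of positive LEs cannot be omitted either. If the leading eigenvalue of a maximizing hyperbolic equilibrium has a nontrivial Jordan block, then perturbations there grow at least like $te^{\mu^*t}$.

\section{Conclusions}
\label{sec:con}

We have shown that if the ergodic measures maximizing a sum of $k$ LEs are hyperbolic with exactly $k$ positive exponents, then they are uniformly hyperbolic, whatever the remaining dynamics in the trapping region. Under this hypothesis the convex problem of~\cite{OG} has a $\cC^{1+\alpha}$ minimizer. Upper bounds from polynomials and lower bounds from periodic orbits then converge at guaranteed rates, and the maximum changes at most linearly under small changes to the ODE. For the leading LE of a volume-nonincreasing system in three dimensions with $\mu^*>0$, the hypothesis can be checked at the equilibria.

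Several questions remain. The constants come from a compactness argument and are not explicit. The exponents $\alpha$ and $a$ may be small, and we do not claim that the rates are optimal; the computations in~\cite{OG} suggest that particular systems converge much faster. The set $Z$ need not be a single orbit. Finally, the hypothesis excludes maximizers with additional neutral or expanding directions, such as an equilibrium with a complex pair of unstable eigenvalues when $k=1$. The last examples show that some such cases have no optimal function, and it would be useful to determine which ones do.

\end{document}
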